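\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\eRad}{\widehat{\mathrm{Rad}}}
\newcommand{\Vol}{\mathrm{Vol}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Learning Without Curvature Bounds:\\ The Sharp Rademacher Complexity of Lipschitz Classes on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the distribution-free Rademacher complexity of the $L$-Lipschitz functions bounded by $B$ on every closed Riemannian manifold of dimension $d\ge3$ with injectivity radius at least $2B/L$. For every sample size $n$ it equals $\min\{B,Lp(n)/2\}$ up to absolute constants, where $p(n)$ is the largest possible separation of $n+1$ points. The constants depend on neither the dimension nor the curvature, and they can be brought arbitrarily close to $1$ by changing $n$ by a constant factor. For arbitrary injectivity radius, and for surfaces, we find the optimal bound in terms of volume and injectivity radius. These results replace a curvature-penalized bound of Sarkar. No curvature penalty is needed: at fixed volume, negative curvature lowers the complexity, by an amount that we identify. In high dimension, the best large-sample constant is asymptotic to the $d$-th root of the sphere packing density.
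\end{abstract}

\section{Introduction}

Neural networks are often trained on data that lie on a curved space of moderate dimension, and their capacity is often controlled through a Lipschitz constant. For $L$-Lipschitz networks on a compact $d$-manifold with two-sided sectional curvature bounds, Sarkar~\cite[Theorem 3.3]{sarkar} states the distribution-free estimate
\begin{equation}\label{eq:source}
\Rad_n(\F)\le \mathcal O\Big(n^{-1/d}\sqrt{d\log(L\sqrt n)+\psi}\Big),\qquad \psi=\sqrt{|\kappa_{\max}|}/L,
\end{equation}
where $\psi$ is a penalty for negative curvature.

The exponent $1/d$ is classical, and for $d\ge3$ the logarithm is known to be unnecessary~\cite{dudley}. The geometry enters through the constant, and the constant matters: at rate $n^{-1/d}$, losing a factor $2$ in the error costs a factor $2^d$ in the sample size. We therefore ask: \emph{which geometric quantity determines the complexity of a given manifold at a given sample size?}

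In dimension at least three the answer is the packing radius. The proof has two parts. A topological argument shows that, below the injectivity radius, packing numbers grow at least cubically between \emph{any} two scales, whatever the curvature. A fractional matching of the sample then isolates the finest scale with the exact constant, leaving only an error term for chaining.

We prove the following.
\begin{itemize}
\item Upper and lower bounds for each individual manifold of dimension $d\ge3$, valid for all $n$, with the same leading constant (Theorem~\ref{thm:main}). The same holds for the uniform generalization gap (Corollary~\ref{cor:gen}).
\item For all $d\ge2$, a bound in terms of volume and injectivity radius alone, matched by flat tori simultaneously in $n$, $L$ and $B$ (Theorem~\ref{thm:volume}).
\item The correct dependence on pinched negative curvature, and a link between the best constant and sphere packing (Section~\ref{sec:examples}).
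\end{itemize}

\section{Related Work}

Upper bounds for Lipschitz classes go back to Kolmogorov and Tikhomirov~\cite{kt} and Dudley~\cite{dudley}, and were developed for learning in~\cite{vlb,gkk}. By duality they are closely tied to the Wasserstein error of empirical measures, for which entropy-integral bounds appear in~\cite{blg,wb}. Singh and P\'oczos~\cite{sp} give minimax lower bounds through the packing radius, and our lower bound is of the same standard kind. In a general metric space the entropy integral can exceed the packing radius by an arbitrarily large factor. Even for measures on a Euclidean ball of diameter one, the explicit upper and lower constants in Fournier~\cite{fournier} tend to $4$ and $1/2$ as $d\to\infty$.

On manifolds, Borda~\cite{borda} obtains the optimal rates with terms depending on the manifold. Junn\'e~\cite{junne} treats noncompact spaces under a lower curvature bound, with constants depending on that bound and on the dimension. A separate line of work studies the limit $n\to\infty$ for a \emph{fixed} distribution~\cite{akt,dy,gt,hw,aggt}. It includes Talagrand's high-dimensional constant for the uniform law on a cube~\cite{tal92}. Those limits do not give the best bound of the type~\eqref{eq:source}, because the worst distribution may change with $n$.

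Our geometric tools come from curvature-free metric geometry. Lower bounds for volume in terms of injectivity radius are due to Berger~\cite{berger} and Croke~\cite{croke}, and a recent preprint proves the sharp local form~\cite{bvc}. They bound a packing number at one scale, whereas we need to compare two scales. For that we adapt Papasoglu's separating-set proof~\cite{papasoglu} of the width inequality of Liokumovich, Lishak, Nabutovsky and Rotman~\cite{llnr}; related discrete arguments appear in~\cite{kst,abbk}. For surfaces we enclose the Lipschitz class in a Sobolev ellipsoid, as Coffman and Shor~\cite{cs} and Talagrand~\cite{talbook} do on the square.

\medskip
\noindent\textbf{Summary:} The rates in $n$ were known. To our knowledge, the new results are the characterization on each manifold with absolute constants and a sharp leading term, and the optimal joint dependence on volume and injectivity radius.

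\section{Methodology}

\subsection{Problem Setup}

Let $(\M,g)$ be a smooth, compact, connected Riemannian manifold without boundary. Its dimension is $d\ge2$, its volume is $V$, and its injectivity radius is $\iota$. We write $d_g$ for the distance, $\Ball(x,r)$ for open balls, and $\omega_d$ for the volume of the Euclidean unit ball. \emph{The letters $c,C$ denote positive absolute constants}; in particular they do not depend on $d$.

Let $\F$ be the class of all $L$-Lipschitz functions $f:\M\to[-B,B]$, and put $\tau=2B/L$. For $S=(x_1,\dots,x_n)\in\M^n$ and independent uniform signs $\sigma_i$, define
\[
\eRad_S(\F)=\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(x_i),\qquad
\Rad^*_n(\F)=\sup_\mu\,\E_{S\sim\mu^n}\eRad_S(\F),
\]
where $\mu$ ranges over probability measures on $\M$. Our upper bounds hold for every $S$ and pass to every class of networks contained in $\F$. Our lower bounds concern $\F$ and its uniformly dense subclasses.

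We use the following quantities.
\begin{itemize}
\item The packing number $P(r)$ is the largest size of an \emph{$r$-separated} set, that is, a set with pairwise distances at least $r$.
\item The packing radius is $p(t)=\sup\{r:P(r)>t\}$. It is infinite for $0<t<1$. For $t\ge1$ it is the largest separation of $\lfloor t\rfloor+1$ points, which is attained by compactness.
\item The volume radius is $\rho_t=(V/(\omega_dt))^{1/d}$.
\end{itemize}
Finally, set
\[
q(t)=\min\Big\{B,\frac{L\,p(t)}2\Big\},\qquad
E_n=\begin{cases}0,&\tau\le\iota,\\[2pt]
\big(B+\sqrt{LB\iota P(\iota)}\,\big)/\sqrt n,&\tau>\iota.\end{cases}
\]

\subsection{Curvature-Free Covering Numbers}

Part (a) of the next theorem is the geometric input to the main result. Part (b) is elementary. Part (c) is a non-sharp form of the local volume estimate of~\cite{bvc}; we derive it from a classical inequality so that nothing here depends on that preprint.

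\begin{theorem}[Manifold Packing Number]\label{thm:packing}
\leavevmode
\begin{enumerate}
\item[(a)] If $d\ge3$ and $0<\epsilon\le r\le\iota$, then $P(r)\le(16\epsilon/r)^3P(\epsilon)$.
\item[(b)] If $0<\epsilon\le r$, then $P(r)\le\max\{1,\,3(\epsilon/r)P(\epsilon)\}$.
\item[(c)] If $0<r\le2\iota$, then $P(r)\le(V/\omega_d)(4\pi/r)^d$.
\end{enumerate}
\end{theorem}

To pass from the manifold to the function class we use the classical estimate of~\cite{kt}.

\begin{theorem}[Function Class Covering Number]\label{thm:net}
For each $r>0$ there are a subset $\F_r\subset\F$ and a map $\pi_r:\F\to\F_r$ such that
\[
\|f-\pi_rf\|_\infty\le3Lr\quad(f\in\F),\qquad \log|\F_r|\le P(r)\log5+\log(2+\tau/r).
\]
\end{theorem}

\subsection{Generalization Bound via Rademacher Complexity}

\begin{theorem}[Sharp Rademacher Complexity]\label{thm:main}
Let $d\ge3$. For every $n\ge1$ and every real $m\ge1$,
\[
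e^{-1/m}\,q(mn)\ \le\ \Rad_n^*(\F)\ \le\ \sup_{S\in\M^n}\eRad_S(\F)\ \le\ \big(1+Cm^{-1/3}\big)\,q(n/m)+CE_n .
\]
In particular, if $2B\le L\iota$, then for all $n\ge1$,
\[
e^{-1}\min\{B,Lp(n)/2\}\ \le\ \Rad^*_n(\F)\ \le\ C\min\{B,Lp(n)/2\}.
\]
The lower bounds also hold for $d=2$.
\end{theorem}

The next theorem gives the best bound available when only $V$ and $\iota$ are known, and it includes surfaces. Put $\Lambda_n=1$ for $d\ge3$ and $\Lambda_n=\sqrt{\log(2+\min\{\tau,\iota\}/\rho_n)}$ for $d=2$. For $\lambda>0$ let
\[
\Phi_\lambda=\min\Big\{B,\ \ L\rho_n\Lambda_n+\sqrt{LB\iota}\,\Big(\frac{\lambda\rho_n}{\iota}\Big)^{d/2}+\frac B{\sqrt n}\Big\}.
\]

\begin{theorem}[Optimal Volume Bound]\label{thm:volume}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] On every $\M$ and for every $S\in\M^n$, we have $\eRad_S(\F)\le C\Phi_{4\pi}$.
\item[(b)] For every $\iota>0$ and $V\ge\omega_{d-1}(2\iota)^d$, there is a flat $d$-torus of volume $V$ and injectivity radius $\iota$ on which $\Rad^*_n(\F)\ge c\,\Phi_{1/4}$ for all $n$, $L$ and $B$.
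\end{enumerate}
\end{theorem}

The restriction on $V$ in (b) is mild, since Theorem~\ref{thm:packing}(c) forces $V\ge\omega_d(\iota/2\pi)^d$ on every manifold.

\begin{corollary}[Generalization Error Bound]\label{cor:gen}
Let $d\ge3$ and $m\ge1$. Let the loss $\ell(u,y)$ be $L_\ell$-Lipschitz in $u\in[-B,B]$, with values in an interval of length $B_\ell$. Write $R$ and $\hat R_n$ for the risk and the empirical risk on $n$ i.i.d.\ examples. With probability at least $1-\delta$,
\[
\sup_{f\in\F}|R(f)-\hat R_n(f)|\le\big(1+Cm^{-1/3}\big)\,2L_\ell\,q(n/m)+CL_\ell E_n+B_\ell\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
Conversely, for $\ell(u,y)=L_\ell|u-y|$ there is a distribution for which the left side is almost surely at least $(1-1/m)\,2L_\ell\,q(mn)$.
\end{corollary}

\subsection{Discussion}

Theorem~\ref{thm:main} determines the sample complexity without a loss exponential in $d$. Let $d\ge3$, $\tau\le\iota$, $0<\eta<1$ and $0<\epsilon\le B/2$. Taking $m=(C/\eta)^3$ and $m=2/\eta$ gives, respectively,
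\begin{align*}
\Rad_n^*(\F)\le\epsilon&\quad\text{if }\ n\ge C\eta^{-3}P\big(2(1-\eta)\epsilon/L\big),\\
\Rad_n^*(\F)>\epsilon&\quad\text{if }\ n<\tfrac\eta2\,P\big(2(1+\eta)\epsilon/L\big).
\end{align*}

The theorem also corrects the dependence on $L$ in~\eqref{eq:source}. On a fixed manifold, $L=2B/p(n)$ is of order $n^{1/d}$ and gives $\Rad^*_n(\F)\ge B/e$. So~\eqref{eq:source} cannot hold for all distributions with an implied constant independent of $L$. All proofs are in the appendix.

\section{Examples}\label{sec:examples}

Since the bounds are two-sided, the effects of curvature and dimension can be computed directly, and we report no numerical experiments.

\subsection{Varying the Curvature}

Put $\Psi_a=\min\{B,\,(L/a)\log(1+a\rho_n)\}$ for $a>0$, and $\Psi_0=\min\{B,L\rho_n\}$.

\begin{proposition}\label{prop:curv}
Let $d\ge3$ and $\tau\le\iota$. Then $\Rad^*_n(\F)\le C\Psi_0$. Moreover, for $a>0$ and $b\ge0$,
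\[
\sec\le-a^2\ \Longrightarrow\ \Rad^*_n(\F)\le C\Psi_a,\qquad
\mathrm{Ric}\ge-(d-1)b^2\ \Longrightarrow\ \Rad^*_n(\F)\ge c\Psi_b .
\]
\end{proposition}

\noindent\textbf{Observation.} At fixed volume, nonnegative Ricci curvature gives the largest possible order, $\Psi_0$. Constant curvature $-a^2$ gives order $\Psi_a$, which decreases with $a$. Negative curvature does allow more volume within a given diameter, but it carries no further cost.

\subsection{High Dimension}

Let $\Delta_d$ be the maximal density of a packing of $\mathbb R^d$ by equal balls.

\begin{proposition}\label{prop:sphere}
For every $\M$ of dimension $d\ge3$ and all $L,B>0$,
\[
(ed)^{-1/d}\Delta_d^{1/d}\le\liminf_{n\to\infty}\frac{\Rad^*_n(\F)}{L\rho_n}\le\limsup_{n\to\infty}\frac{\Rad^*_n(\F)}{L\rho_n}\le\Big(1+\frac Cd\Big)d^{3/d}\Delta_d^{1/d}.
\]
\end{proposition}

\noindent\textbf{Observation.} Both ends equal $(1+\mathcal O(d^{-1}\log d))\Delta_d^{1/d}$. Finding the best distribution-free constant as $d\to\infty$ is therefore equivalent to finding the exponential rate of the sphere packing density.

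\section{Future Work}

Three questions remain open here.
\begin{itemize}
\item \textbf{Individual surfaces.} For $d=2$ our bound is optimal over all surfaces with given $V$ and $\iota$, but we do not characterize each surface. The factor $\Lambda_n$ in Theorem~\ref{thm:volume}(b) shows that $q(n)$ is not the answer.
\item \textbf{Scales above the injectivity radius.} When $\tau>\iota$, Theorem~\ref{thm:main} determines the order on a given manifold only once $E_n\le Cq(n)$, which holds for all large $n$. For smaller $n$ we prove only worst-case optimality.
\item \textbf{The error term.} We do not know whether $m^{-1/3}$ can be improved.
\end{itemize}

\section{Conclusion}

In dimension at least three and below the injectivity radius, the packing radius determines the distribution-free complexity of Lipschitz learning, including its leading constant. Dimension, volume and curvature act only through this one length.

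\appendix
\section*{Appendix: Proofs of Theoretical Results}

We use two standard facts throughout. The open $r$-balls about a maximal $r$-separated subset of a set cover that set. An $L$-Lipschitz function from a subset of $\M$ to $[-B,B]$ extends to a member of $\F$, by McShane extension and truncation.

\subsection*{Proof of Theorem~\ref{thm:packing} (Manifold Packing Number)}

\emph{Step 1: Splitting a graph.}
Let $G$ be a graph with $N$ vertices, and let $k=\lceil\sqrt N\rceil$. We claim that there is a vertex set $Z$ such that every component of $G[Z]$ and of $G-Z$ lies within graph distance $2k-2$ of some vertex of $G$.

Call $Z$ admissible if this holds for the components of $G-Z$. The full vertex set is admissible. Choose an admissible $Z$ of least size. It suffices to show that every component of $G[Z]$ has fewer than $k$ vertices.

Suppose that one has at least $k$, and pick a vertex $z$ in it. Then at least $k$ vertices of $Z$ lie within distance $k-1$ of $z$. The layers at distances $k,\dots,2k-1$ from $z$ hold at most $N-1<k^2$ vertices in total. So one of them, at distance $j$ say, has fewer than $k$ vertices. Add this layer to $Z$ and delete from $Z$ all vertices at distance less than $j$. The resulting set $Z'$ is smaller than $Z$. A component of $G-Z'$ either lies within distance $j-1\le2k-2$ of $z$, or lies beyond the layer and is contained in a component of $G-Z$. Hence $Z'$ is admissible, a contradiction.

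\medskip
\emph{Step 2: Packing a geodesic sphere.}
Let $d\ge3$, $x\in\M$ and $0<s\le\iota/2$. We show that the sphere of radius $s$ about $x$ contains an $\epsilon$-separated set of size at least $(s/5\epsilon)^2$.

Identify $\mathbb S^2$ with the unit sphere of a three-dimensional subspace of $T_x\M$, and put $h(u)=\exp_x(su)$. Geodesics of length at most $\iota$ minimize, so
\[
d_g(h(u),h(-u))=2s\qquad(u\in\mathbb S^2).
\]
Let $Y$ be a maximal $\epsilon$-separated subset of $h(\mathbb S^2)$, with $N$ points. Join two points of $Y$ if their distance is less than $2\epsilon$, and apply Step 1 to this graph $G$. For each component $K$ of $G[Z]$ or of $G-Z$, put
\[
U_K=h^{-1}\Big(\bigcup_{y\in K}\Ball(y,\epsilon)\Big).
\]
These open sets cover $\mathbb S^2$. Distinct components of $G[Z]$ give disjoint sets, and so do distinct components of $G-Z$. The nerve of the cover is therefore a graph, and a partition of unity gives a continuous map $\phi$ from $\mathbb S^2$ to it.

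Since $\mathbb S^2$ is simply connected, $\phi$ lifts to a tree. The image of the lift lies in a finite subtree, which embeds in $\mathbb R^2$. By the Borsuk--Ulam theorem, $\phi(u)=\phi(-u)$ for some $u$. Then $u$ and $-u$ lie in a common $U_K$, whence
\[
2s\le2\epsilon+2\epsilon(4k-4)=(8k-6)\epsilon\le10\sqrt N\,\epsilon .
\]

\medskip
\emph{Step 3: Parts (a) and (b).}
Take an $r$-separated set of $P(r)$ centers. Let $J\ge0$ be the largest integer with $(2J+1)\epsilon\le r$, so that $J+1\ge r/(3\epsilon)$. Consider the spheres of radii $0,\epsilon,\dots,J\epsilon$ about all the centers. By the triangle inequality, any two of these spheres are at distance at least $\epsilon$. In case (a), Step 2 gives
\[
\frac{P(\epsilon)}{P(r)}\ge1+\sum_{j=1}^J\frac{j^2}{25}\ge\frac{(J+1)^3}{150}\ge\Big(\frac r{16\epsilon}\Big)^3 .
\]
In case (b), suppose $P(r)\ge2$. Every sphere is then nonempty, because it meets a minimizing geodesic to another center. So $P(\epsilon)\ge(J+1)P(r)$.

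\medskip
\emph{Step 4: Part (c).}
Let $\alpha_d$ be the volume of the unit $d$-sphere and $\varphi_s$ the geodesic flow. For a unit tangent vector $w$, let $\theta(w,t)$ be the volume density in polar coordinates at $\exp(tw)$. The Berger--Kazdan inequality~\cite{berger,croke} states that, for every unit vector $v$ and $0<r\le\iota$,
\[
\int_{-r/2}^{r/2}\int_0^{r/2-s}\theta(\varphi_sv,t)\,dt\,ds\ \ge\ \frac{\alpha_d}{2\alpha_{d-1}}\,\frac{r^{d+1}}{\pi^d}.
\]
Write $A(r)=\Vol\,\Ball(x,r)$, and integrate over the unit vectors $v$ based in $\Ball(x,r/2)$. These have Liouville measure $\alpha_{d-1}A(r/2)$, and all the geodesic segments involved lie in $\Ball(x,r)$. For fixed $s$, make the measure-preserving substitution $w=\varphi_sv$. By polar coordinates, the integral in $(w,t)$ is at most the measure $A(r)^2$ of $\Ball(x,r)\times\Ball(x,r)$. Hence
\[
A(r)^2\ge A(r/2)\,\frac{\alpha_d}2\Big(\frac r\pi\Big)^d .
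\]
For $\beta(r)=A(r)\big/\big(\frac{\alpha_d}2(r/2\pi)^d\big)$ this reads $\beta(r)^2\ge\beta(r/2)$. Since $\beta$ has a positive finite limit at $0$, we get $\beta(r)\ge\beta(2^{-j}r)^{2^{-j}}\to1$. As $\alpha_d/2\ge\omega_d$,
\begin{equation}\label{eq:ball}
\Vol\,\Ball(x,r)\ge\omega_d(r/2\pi)^d\qquad(0<r\le\iota).
\end{equation}
The balls of radius $r/2$ about an $r$-separated set are disjoint, and (c) follows. \qed

\subsection*{Proof of Theorem~\ref{thm:net} (Function Class Covering Number)}

Let $Y$ be a maximal $r$-separated set, and join points of $Y$ at distance less than $2r$. This graph is connected because $\M$ is. Encode $f\in\F$ by the integers $\lfloor f(y)/(Lr)\rfloor$, $y\in Y$. There are at most $2+\tau/r$ possible values at one vertex, and values at adjacent vertices differ by at most $2$. Following a spanning tree gives at most $(2+\tau/r)5^{|Y|-1}$ codes. Two functions with the same code differ by at most $Lr$ on $Y$, hence by at most $3Lr$ on $\M$. Choose one function for each code that occurs. \qed

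\subsection*{Proof of Theorem~\ref{thm:main} (Sharp Rademacher Complexity)}

\emph{Step 1: Lower bound.}
Let $\mu$ be uniform on a $p(mn)$-separated set $Y$ of $N=\lfloor mn\rfloor+1$ points. Every assignment of values $\pm q(mn)$ on $Y$ extends to a member of $\F$. Counting only the points sampled exactly once,
\[
\Rad^*_n(\F)\ge\frac{q(mn)}n\sum_{y\in Y}\E\Big|\sum_{i:\,x_i=y}\sigma_i\Big|\ge q(mn)\Big(1-\frac1N\Big)^{n-1}.
\]
The last factor is at least $e^{-(n-1)/(N-1)}\ge e^{-n/N}\ge e^{-1/m}$.

\medskip
\emph{Step 2: Chaining for averaged signs.}
Fix $S\in\M^n$ and $0<r\le\tau$. Put $r_j=2^jr$, let $J$ be the largest index with $r_J\le\tau$, and define
\[
D(r)=\frac1{\sqrt n}\Big(B+L\sum_{j=0}^Jr_j\sqrt{P(r_j)}\Big).
\]
We claim that for every fixed symmetric $n\times n$ matrix $W$ of operator norm at most $1$,
\begin{equation}\label{eq:chain}
\E\sup_{f\in\F}\frac1n\sum_i(W\sigma)_i\,(\pi_rf)(x_i)\le CD(r).
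\end{equation}
Set $f_0=\pi_rf$, then $f_{j+1}=\pi_{r_{j+1}}f_j$ for $j<J$, and $f_{J+1}=0$. We have $\|f_j-f_{j+1}\|_\infty\le6Lr_j$; for $j=J$ this uses $B\le Lr_J$. The vector $v_j=((f_j-f_{j+1})(x_i))_i$ is determined by $f_j\in\F_{r_j}$, and $\|Wv_j\|_2\le6Lr_j\sqrt n$. Massart's finite class lemma gives
\[
\E\sup_f\langle\sigma,Wv_j\rangle\le6Lr_j\sqrt{2n\log|\F_{r_j}|}.
\]
Sum over $j$, using Theorem~\ref{thm:net} and $\sum_jr_j\sqrt{\log(2+\tau/r_j)}\le C\tau$. This proves~\eqref{eq:chain}.

If $\tau>\iota$, Theorem~\ref{thm:packing}(b) gives $r_j\sqrt{P(r_j)}\le r_j+\sqrt{3\iota r_jP(\iota)}$ whenever $r_j\ge\iota$. Summing the geometric series,
\begin{equation}\label{eq:coarse}
\frac1{\sqrt n}\Big(B+L\sum_{\iota\le r_j\le\tau}r_j\sqrt{P(r_j)}\Big)\le CE_n\qquad(\tau>\iota).
\end{equation}
Steps 1 and 2 are valid for all $d\ge2$.

\medskip
\emph{Step 3: The chaining term is small.}
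Now let $d\ge3$. Since $\eRad_S(\F)\le B$, we may assume $p(n/m)<\tau$. Take $r\in(p(n/m),\tau]$, so that $P(r)\le n/m$. For $r_j\le\iota$, Theorem~\ref{thm:packing}(a) gives
\[
r_j\sqrt{P(r_j)/n}\le64\cdot2^{-j/2}\,r\,m^{-1/2}.
\]
If $\tau\le\iota$, it also gives $1\le P(\tau)\le16^3(r/\tau)^2P(r)$, so that $B/\sqrt n\le32Lrm^{-1/2}$. If $\tau>\iota$, we use~\eqref{eq:coarse} for the remaining terms. In both cases
\begin{equation}\label{eq:D}
D(r)\le CLr\,m^{-1/2}+CE_n .
\end{equation}

\medskip
\emph{Step 4: An almost regular graph on the sample.}
Let $G$ be the graph on $\{1,\dots,n\}$ that joins $i\ne j$ when $d_g(x_i,x_j)<r$. Its independent sets have size at most $P(r)\le n/m$. Put $k=\lceil m^{2/3}\rceil$. Let $H$ be an edge-maximal spanning subgraph of $G$ with all degrees at most $k$, and let $U$ be the set of vertices of $H$-degree less than $k$.

By maximality, every edge of $G[U]$ belongs to $H$. So $G[U]$ has degrees at most $k-1$, and it contains an independent set of size at least $|U|/k$. Therefore
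\[
|U|\le kn/m\le2nm^{-1/3}.
\]

Let $Q$ be the graph Laplacian of $H$, and put $W=I-Q/k$. This matrix does not depend on $\sigma$. It is symmetric and stochastic, so it has norm at most $1$, and $|(W\sigma)_i|\le1$ for all $i$. For $i\notin U$, the coordinate $(W\sigma)_i$ is an average of $k$ independent signs. Hence
\begin{equation}\label{eq:l1}
\sum_i\E|(W\sigma)_i|\le|U|+nk^{-1/2}\le3nm^{-1/3}.
\end{equation}

\medskip
\emph{Step 5: Upper bound.}
The identity $I=Q/k+W$ gives, for every $f\in\F$,
\begin{align*}
\sum_i\sigma_if(x_i)={}&\frac1k\sum_{\{i,j\}\in H}(\sigma_i-\sigma_j)\big(f(x_i)-f(x_j)\big)\\
&+\sum_i(W\sigma)_i(f-\pi_rf)(x_i)+\sum_i(W\sigma)_i(\pi_rf)(x_i).
\end{align*}
Take the supremum and then the expectation of each term. The graph $H$ has at most $nk/2$ edges, and on each of them $|f(x_i)-f(x_j)|\le Lr$ and $\E|\sigma_i-\sigma_j|=1$. So the first term contributes at most $nLr/2$. By~\eqref{eq:l1}, the second contributes at most $9nLrm^{-1/3}$. The third is bounded by~\eqref{eq:chain} and~\eqref{eq:D}. Thus
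\[
\eRad_S(\F)\le\big(1+Cm^{-1/3}\big)\frac{Lr}2+CE_n .
\]
Letting $r$ decrease to $p(n/m)$ completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:volume} (Optimal Volume Bound)}

\emph{Step 1: Upper bound for $d\ge3$.}
For all $d\ge2$, Theorem~\ref{thm:packing}(c) gives $P(\iota)/n\le(4\pi\rho_n/\iota)^d$. Therefore
\begin{equation}\label{eq:En}
E_n\le\frac{B+\sqrt{LB\iota P(\iota)}}{\sqrt n}\le\frac B{\sqrt n}+\sqrt{LB\iota}\,\Big(\frac{4\pi\rho_n}\iota\Big)^{d/2}.
\end{equation}
Since $P(p(n))>n$, it also gives
\begin{equation}\label{eq:prho}
\min\{p(n),2\iota\}\le4\pi\rho_n .
\end{equation}
If $p(n)\le2\iota$, then $q(n)\le2\pi L\rho_n$. Otherwise Theorem~\ref{thm:packing}(b) gives $p(n)\le3\iota P(\iota)/n$, so
\[
q(n)\le\sqrt{BLp(n)/2}\le2\sqrt{LB\iota P(\iota)/n}.
\]
For $d\ge3$, part (a) now follows from~\eqref{eq:En}, Theorem~\ref{thm:main} with $m=1$, and $\eRad_S(\F)\le B$.

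\medskip
\emph{Step 2: Ball averages on a surface.}
Let $d=2$ and $s=\min\{\tau,\iota\}$. Let $\mathcal H$ be the Sobolev space with Hilbert norm $\|h\|_{\mathcal H}^2=\int_\M(|\nabla h|^2+s^{-2}h^2)$. For $0<\epsilon\le s/4$, let $a_x(h)$ be the mean of $h$ over $\Ball(x,\epsilon)$. We use the usual truncation argument for Trudinger-type inequalities to show that
\begin{equation}\label{eq:avg}
|a_x(h)|\le C\sqrt{\log(s/\epsilon)}\,\|h\|_{\mathcal H}.
\end{equation}

Croke's isoperimetric inequality~\cite[Theorem 11]{croke} gives $\mathrm{length}(\partial\Omega)^2\ge2\pi\Vol(\Omega)$ for a smooth compact domain $\Omega$ in which every geodesic reaches the boundary while still minimizing. This applies to all smooth compact domains in $\Ball(x,\iota/2)$. By the coarea formula and approximation,
\begin{equation}\label{eq:sob}
\|w\|_2\le\|\nabla w\|_1\quad\text{for Lipschitz $w$ vanishing outside }\Ball(x,\iota/3).
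\end{equation}

It suffices to prove~\eqref{eq:avg} for Lipschitz $h$ with $\|h\|_{\mathcal H}=1$. Let $\chi:\M\to[0,1]$ be $(12/s)$-Lipschitz, equal to $1$ on $\Ball(x,s/4)$ and to $0$ outside $\Ball(x,s/3)$. Then $u=\chi|h|/13$ satisfies $\|\nabla u\|_2\le1$ and $\|u\|_2\le s$. For $j\ge0$ put
\[
t_j=\inf\{t\ge0:\Vol\{u>t\}\le4^{-j}s^2\},\qquad e_j^2=\int_{\{t_j<u<t_{j+1}\}}|\nabla u|^2 .
\]
Then $t_0\le1$, $\sum_je_j^2\le1$ and $\Vol\{u>t_j\}\le4^{-j}s^2$. If $t_{j+1}>t_j$, we also have $\Vol\{u\ge t_{j+1}\}\ge4^{-j-1}s^2$. Apply~\eqref{eq:sob} and Cauchy--Schwarz to $w=\min\{(u-t_j)_+,\,t_{j+1}-t_j\}$ to obtain
\[
(t_{j+1}-t_j)\,2^{-j-1}s\le2^{-j}s\,e_j .
\]
Summing gives $t_j\le1+2\sqrt j$. In the same way, $\|(u-t_j)_+\|_2\le2^{-j}s$.

By~\eqref{eq:ball}, $\Vol\,\Ball(x,\epsilon)\ge\epsilon^2/(4\pi)$. Take the least $j$ with $4^{-j}s^2\le\epsilon^2/(4\pi)$. Then $j\le C\log(s/\epsilon)$ and $a_x(u)\le t_j+1\le2+2\sqrt j$. This proves~\eqref{eq:avg}.

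\medskip
\emph{Step 3: Upper bound for $d=2$.}
Write $f=\pi_sf+h$. By~\eqref{eq:chain} with $W=I$, the first part contributes at most $CD(s)$ to $\eRad_S(\F)$. If $\tau>\iota$, then $D(s)\le CE_n$ by~\eqref{eq:coarse}. If $\tau\le\iota$, then $D(s)\le\frac32L\tau\sqrt{P(\tau)/n}\le6\pi L\rho_n$ by Theorem~\ref{thm:packing}(c).

The function $h$ is $2L$-Lipschitz and bounded by $3Ls$. So $\|h\|_{\mathcal H}\le L\sqrt{13V}$ and $|h(x)-a_x(h)|\le2L\epsilon$. In the Hilbert space $\mathcal H^*$ we have $\E\|\sum_i\sigma_ia_{x_i}\|^2=\sum_i\|a_{x_i}\|^2$. By~\eqref{eq:avg}, the second part therefore contributes at most
\[
2L\epsilon+CL\sqrt{V\log(s/\epsilon)/n}.
\]
With $\epsilon=\min\{\rho_n,s/4\}$ this is at most $CL\rho_n\Lambda_n$. Together with~\eqref{eq:En}, this completes (a).

\medskip
\emph{Step 4: The torus.}
By the Minkowski--Hlawka theorem, there is a lattice $\Gamma\subset\mathbb R^{d-1}$ with shortest nonzero vector of length $2\iota$ and covolume at most $\omega_{d-1}(2\iota)^{d-1}$. For $d=2$ this is $\Gamma=2\iota\mathbb Z$. Let
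\[
\M=(\mathbb R^{d-1}/\Gamma)\times(\mathbb R/T\mathbb Z),
\]
with $T$ chosen to make the volume $V$. Then $T\ge2\iota$, so the injectivity radius is $\iota$. Since $\omega_d/\omega_{d-1}\ge2/d\ge2^{-d}$,
\begin{equation}\label{eq:T}
\frac Tn\ge2\iota\,\frac{\omega_d}{\omega_{d-1}}\Big(\frac{\rho_n}{2\iota}\Big)^d\ge\iota\Big(\frac{\rho_n}{4\iota}\Big)^d .
\end{equation}
It suffices to prove $\Rad_n^*(\F)\ge c\min\{B,X\}$ for each of the three summands $X$ in $\Phi_{1/4}$.

Suppose that $\M$ contains $K$ points that are $\tau$-separated, and sample uniformly from them. Put $\nu=n/K$. The sum $\zeta$ of the signs at one point has $\E\zeta^2=\nu$ and $\E\zeta^4\le\nu+3\nu^2$. By H\"older's inequality, $\E|\zeta|\ge\nu/\sqrt{1+3\nu}$. All values $\pm B$ can be realized, so
\[
\Rad^*_n(\F)\ge\tfrac B2\min\{1,\sqrt{K/n}\}.
\]
On the circle factor we can take $K=\max\{1,\lfloor T/\tau\rfloor\}\ge\max\{1,LT/(4B)\}$. By~\eqref{eq:T}, this handles the second and third summands.

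\medskip
\emph{Step 5: The first summand.}
Balls of radius $r$ in a flat torus have volume at most $\omega_dr^d$, so $p(n)\ge\rho_n$. Theorem~\ref{thm:main} gives $\Rad^*_n(\F)\ge c\min\{B,L\rho_n\}$. This suffices unless $d=2$ and $s=\min\{\tau,\iota\}\ge3\rho_n$.

In that case, place $K=\lfloor\iota/s\rfloor\lfloor T/2s\rfloor$ squares of side $s$ on a grid of spacing $2s$. They are isometric to Euclidean squares and lie at mutual distance at least $s$. Also $V/(16s^2)\le K\le V/(4s^2)$, so $\nu=n/K\ge(s/\rho_n)^2\ge9$. Let $\mu$ be uniform on their union. On each square choose any $(L/2)$-Lipschitz function vanishing at the center. These functions are bounded by $Ls/2\le B$, so together they extend to a member of $\F$.

The Ajtai--Koml\'os--Tusn\'ady theorem~\cite{akt} says that the optimal matching between two independent uniform samples of size $k\ge2$ in the unit square has expected length at least $c\sqrt{k\log k}$. By Kantorovich duality and symmetrization, a square holding $k$ sample points therefore contributes at least $cLs\sqrt{k\log k}$ in expectation to $n\eRad_S(\F)$. By Chebyshev's inequality, each square holds at least $\nu/2$ points with probability at least $1/2$. Hence
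\[
\Rad^*_n(\F)\ge cLs\sqrt{K/n}\,\sqrt{\log\nu}\ge cL\rho_n\Lambda_n .
\]
This proves (b). \qed

\subsection*{Proof of Corollary~\ref{cor:gen} (Generalization Error Bound)}

By symmetrization and contraction~\cite[Chapter 26]{ssbd}, both $\sup_f(R-\hat R_n)(f)$ and $\sup_f(\hat R_n-R)(f)$ have expectation at most $2L_\ell\Rad^*_n(\F)$. Apply McDiarmid's inequality to each, with differences $B_\ell/n$, and then Theorem~\ref{thm:main}.

For the converse, let $x$ be uniform on a $p(mn)$-separated set of $\lfloor mn\rfloor+1$ points, and let $y=-B$. The loss is then $L_\ell(f(x)+B)$. Given the sample, choose $f\in\F$ equal to $-q(mn)$ at the sampled points and to $q(mn)$ at the other points of the set. The latter have mass at least $1-1/m$. \qed

\subsection*{Proofs of Propositions~\ref{prop:curv} and~\ref{prop:sphere}}

\emph{Curvature.}
Put $r=\min\{\tau,p(n)\}\le\iota$, so that $q(n)=Lr/2$ and $P(r)>n$. By Theorem~\ref{thm:main} it suffices to estimate $r$. The bound by $\Psi_0$ follows from~\eqref{eq:prho}.

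A ball of radius $t$ in the simply connected space of curvature $-a^2$ has volume $v_a(t)=d\omega_d\int_0^t(\sinh(au)/a)^{d-1}du$. Comparing derivatives gives
\[
\omega_d\Big(\frac{2\sinh(at/2)}a\Big)^d\le v_a(t)\le\omega_d\Big(\frac{\sinh(at)}a\Big)^d .
\]
If $\sec\le-a^2$, G\"unther's comparison theorem~\cite{chavel} says that balls of radius $t\le\iota$ have volume at least $v_a(t)$. So $nv_a(r/2)\le V$, and $r\le(4/a)\arsinh(a\rho_n/2)$.

If $\mathrm{Ric}\ge-(d-1)b^2$, Bishop's theorem~\cite{chavel} says that all balls of radius $t$ have volume at most $v_b(t)$. For $t>p(n)$, at most $n$ such balls cover $\M$, so $V\le nv_b(t)$. Hence $p(n)\ge b^{-1}\arsinh(b\rho_n)$, read as $\rho_n$ when $b=0$. Both claims follow from $\log(1+z)\le\arsinh z\le2\log(1+z)$ for $z\ge0$. \qed

\medskip
\emph{Sphere packing.}
The best-packing theorem for rectifiable sets~\cite{bhs} states that the largest Euclidean separation of $N$ points on a compact smooth $d$-dimensional submanifold of volume $V$ is asymptotic to $2(\Delta_dV/(\omega_dN))^{1/d}$. Apply it to an isometric embedding of $\M$. The ratio of chordal to geodesic distance tends to $1$ uniformly at short range, so
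\[
q(t)\sim L\Delta_d^{1/d}\rho_t\qquad(t\to\infty).
\]
Also $E_n=o(\rho_n)$, because $d\ge3$. Now use Theorem~\ref{thm:main} with $m=d$ for the lower bound and $m=d^3$ for the upper bound. \qed

\end{document}
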